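# Auditing Logged Propensities under Stationary and Nonstationary Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation in contextual bandits relies on the probabilities that an exploration policy recorded for its own actions. These numbers can be wrong. We ask how long a log must be before it reveals the error, when each record holds only the probability of the chosen action and the exploration policy is arbitrary.

Suppose there are $K$ actions, and a fraction $\varepsilon$ of the records is in excess of what the recorded probabilities allow. We determine the necessary and sufficient length, up to constant factors, for every fixed $\varepsilon$ outside an explicit sequence of thresholds. It is $K^{1/2}$ for $\varepsilon>1/4$, and it jumps to $K^{2/3},K^{3/4},K^{4/5},\dots$ as $\varepsilon$ decreases. The thresholds depend on whether a correctly logging system may adapt to its history. For small $\varepsilon$, the exponent is about $1-1.51\sqrt\varepsilon$ under stationary exploration and about $1-6.48\,\varepsilon$ under nonstationary exploration. Thus the mere possibility of adaptation makes the same fault polynomially harder to detect.

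## 1. Introduction

In a contextual bandit problem, a decision maker repeatedly sees a context, picks an action and learns the reward of that action alone. Advertising, search and recommendation systems work this way, and their logs are reused to estimate how other policies would have performed. The standard tools, inverse propensity scoring (IPS) and doubly robust (DR) estimation, divide by the probability with which the logged action was chosen. The system is therefore asked to write this probability down.

Dudík, Erhan, Langford and Li (2014) speak of *perfect logging* when the recorded number is correct, and their evaluator for nonstationary policies assumes it. On their web search data, however, DR slightly misestimates the known value of the exploration policy, and they suspect the recorded probabilities. Can a suspicion of this kind be confirmed from the log itself? How many records does it take?

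Three features of their setting make this difficult. A record holds a single probability, so it does not show which other actions were available. The exploration policy may use features that the analyst cannot see. It may also change in response to its history. An action that appears less often than its recorded probability suggests therefore proves nothing, since it may often have been unavailable. The evidence lies in actions that appear too often, and in a short log the first kind can conceal the second.

We measure a fault by its *excess mass* $\varepsilon$, the fraction of records that must be deleted before no action appears too often. When the recorded probabilities are small, this is essentially the total variation distance from perfect logging. We find thresholds $1=\varepsilon_0>\varepsilon_1>\varepsilon_2>\cdots$ such that detection with $K$ actions takes

$$
\Theta\big(K^{j/(j+1)}\big)\ \text{ records when }\ \varepsilon_j<\varepsilon<\varepsilon_{j-1}.
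$$

**Table 1.** The first thresholds, rounded.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent just above $\varepsilon_j$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| $\varepsilon_j$, stationary | 0.25 | 0.0902 | 0.0443 | 0.0259 | 0.0169 | 0.0119 |
| $\varepsilon_j$, nonstationary | 0.25 | 0.0902 | 0.0567 | 0.0414 | 0.0326 | 0.0269 |

For example, a 5% fault takes order $K^{3/4}$ records to detect if a correct logger is known to be stationary, and order $K^{4/5}$ otherwise. For a 1% fault, the orders are $K^{7/8}$ and $K^{16/17}$.

Section 2 reviews earlier work. Section 3 treats stationary exploration, where Chebyshev polynomials determine the thresholds. Section 4 treats nonstationary exploration. There an optimal audit evaluates a particular nonstationary policy on a constant reward, and the lower bound comes from a correct logger that adapts so as to imitate a faulty one. Section 5 considers audits within observed contexts, and shows that the polynomial savings depend on knowing the context distribution.

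## 2. Prior Work

### 2.1 Checking Logged Propensities

Dudík et al. (2014, Section 4.3) use self-evaluation of the exploration policy as a sanity check. Li, Chen, Kleban and Gupta (2014) propose arithmetic and harmonic mean tests, and Lefortier et al. (2016) give diagnostics for context-dependent candidate sets. Inequality (3.1) below is the one-sided form of the identity behind the harmonic mean test. Jeunen and London (2023) show that such diagnostics miss unobserved confounding. These papers check fixed moment conditions. They do not determine how much data is needed to detect every fault of a given size.

### 2.2 Distribution Testing

If all $K$ actions have recorded probability $1/K$, an audit is a uniformity test, and order $\sqrt K$ samples suffice for fixed $\varepsilon$ (Paninski, 2008). Herman and Rothblum (2022) use collisions to verify claimed probabilities of samples from a fixed distribution. Estimating the distance to a known distribution, by contrast, takes order $K/\log K$ samples (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). Our null hypothesis consists of inequalities. In Gaussian models, such hypotheses are known to be nearly as hard to test as to estimate (Juditsky and Nemirovski, 2002).

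We borrow several tools from this literature. Higher-order collisions and the exponents $j/(j+1)$ arise in estimating Rényi entropy (Acharya et al., 2017), and Batu and Canonne (2017) compare collisions of two orders. Our stationary lower bound uses Poisson moment matching (Raskhodnikova et al., 2009; Valiant, 2011) and its duality with Chebyshev approximation (Wu and Yang, 2019).

When all recorded probabilities are equal, a nonstationary perfect log is a block source in the sense of Chor and Goldreich (1988). For tests between two convex sets of distributions, adaptivity does not change the error exponent (Brandão et al., 2014). Our alternative is not convex, and adaptivity changes the power of $K$. To our knowledge, both threshold sequences and this separation are new, even for equal recorded probabilities.

## 3. Auditing under Stationary Exploration

### 3.1 Problem Definition

In round $k=1,\dots,n$, a context $x_k$ is drawn IID. One of $K$ actions is then drawn as $a_k\sim\mu_k(\cdot\mid x_k)$, where the exploration policy $\mu_k$ may depend on all earlier rounds. We write $\mathbf E_k$ for expectation given those rounds.

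The *record* of round $k$ is $y_k=(a_k,p_k)$, with $p_k\in(0,1]$. The log is *perfect* if $p_k=\mu_k(a_k\mid x_k)$ for all $k$, and *stationary* if $\mu_k=\mu_1$ for all $k$.

Until Section 5, the auditor sees only the records. This accommodates contexts with a hidden part, as in Section 6.1 of Dudík et al. (2014). Revealing rewards and visible features would not affect our lower bounds, since both can be constant in the hard instances.

Every perfect log satisfies, for each action $a$,

$$
\mathbf E_k\!\left[\frac{I(a_k=a)}{p_k}\right]=\mathbf P_x\big[\mu_k(a\mid x)>0\big]\le1. \tag{3.1}
$$

Call a measure $P'$ on records *feasible* if $\int I(a'=a)/p'\,dP'(a',p')\le1$ for every $a$. The *excess mass* of a distribution $P$ on records is

$$
d(P)=\inf\{1-|P'| : 0\le P'\le P,\ P'\text{ feasible}\},
$$

where $|P'|$ is the total mass of $P'$.

For example, suppose there is no context, and the system draws from $\mu$ but records $\hat\mu$. Then $d(P)=\sum_a(\mu(a)-\hat\mu(a))_+$. With rewards in $[0,1]$, the upward bias of IPS is at most $d(P)$ times the largest importance weight.

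When the recorded probabilities are small, excess mass is essentially the only obstruction to perfect logging (see Appendix A for the proof).

**Proposition 3.1.** *Suppose $p\le p_{\max}$ almost surely under $P$. Then*

$$
d(P)\le\inf_H \mathrm{TV}(P,H)\le\max\{d(P)+1/K,\ p_{\max}\},
$$

*where $H$ ranges over the record distributions of stationary perfect logs.*

An *audit* reads $n$ records and may raise an alarm. For $\varepsilon\in(0,1)$, let $n^{\rm s}(K,\varepsilon)$ be the least $n$ for which some audit raises an alarm

- with probability at most $1/3$ on every stationary perfect log, and
- with probability at least $2/3$ whenever the records are IID from some $P$ with $d(P)\ge\varepsilon$.

Throughout, $\varepsilon$ is fixed and $K\to\infty$. Constants $c,C>0$ may change from line to line, but never depend on $K$, $n$ or the log.

### 3.2 Existing Approaches

One simple check fixes a policy $\nu$ and tests whether the mean of $\nu(a_k)/p_k$ exceeds one. Suppose the system always records $4/K$ but draws uniformly from an unknown eighth of the actions. The excess mass is $1/2$. Yet for any fixed $\nu$, the mean of $\nu(a_k)/p_k$, averaged over the choice of that eighth, is only $1/4$.

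At the other extreme, one can estimate the left side of (3.1) separately for each action. This takes at least order $K$ records. We will instead estimate a few moments of these quantities across actions.

### 3.3 A Polynomial Audit

Fix $\zeta\in(0,1/4]$ and a polynomial $q(u)=\sum_{i=0}^j b_iu^i$ of degree $j\ge1$ that is nonnegative on $[0,\infty)$. For records $y=(a,p)$ and $y'=(a',p')$, define a clipping level and a clipped weight:

$$
\theta(y)=\max\{\zeta^2p,\ \zeta/K\},\qquad h(y,y')=\frac{I(a'=a)}{\max\{p',\theta(y)\}}.
$$

For an increasing tuple of rounds $J=(k_0,\dots,k_j)$ and $0\le i\le j$, let

$$
H_J^i=\prod_{l=1}^i h(y_{k_0},y_{k_l}),\qquad \hat m_i=\binom n{j+1}^{-1}\sum_J H_J^i .
$$

In particular, $\hat m_0=1$. The audit computes

$$
\hat Q=\sum_{i=0}^j b_i\hat m_i\quad\text{and raises an alarm if }\hat Q>1+2\zeta. \tag{3.2}
$$

If the records are IID from $P$, put $u(y)=\int h(y,y')\,dP(y')$. Then

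$$
\mathbf E[\hat m_i]=m_i:=\mathbf E[u(y)^i],\qquad \mathbf E[\hat Q]=Q:=\mathbf E[q(u(y))].
$$

Perfect logging forces $u\le1$. We therefore want $q$ to stay in $[0,1]$ on $[0,1]$ and to grow as quickly as possible afterwards. With $T_j$ the Chebyshev polynomial of the first kind, set

$$
q_j^{\rm s}(u)=\frac{1+T_j(2u-1)}2,\qquad
\varepsilon_j^{\rm s}=\max_{u\ge1}\frac{1-1/u}{q_j^{\rm s}(u)}=\max_{t\ge0}\frac{\tanh^2t}{\cosh^2(jt)}, \tag{3.3}
$$

and $\varepsilon_0^{\rm s}=1$. The last equality uses $u=\cosh^2t$. The sequence decreases strictly, with $\varepsilon_1^{\rm s}=1/4$ and

$$
j^2\varepsilon_j^{\rm s}\to\max_{t\ge0}(t/\cosh t)^2\approx0.439.
$$

### 3.4 Analysis

#### 3.4.1 Upper bound

Two lemmas control the mean and variance of $\hat Q$ (see Appendix A for proofs). Neither needs a lower bound on the recorded probabilities. We read $(1-1/u)_+$ as zero for $u\le1$, assume $n>j$, and write

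$$
\gamma=K^{j/(j+1)}/n.
$$

**Lemma 3.2.** *For every $P$, we have $\mathbf E[(1-1/u(y))_+]\ge d(P)-3\zeta$.*

**Lemma 3.3.** *If the records are IID and $\gamma\le1$, then $\mathbf V[\hat Q]\le C\gamma(1+Q)^2$, where $C$ depends only on $q$ and $\zeta$.*

**Theorem 3.4.** *If $j\ge1$ and $\varepsilon>\varepsilon_j^{\rm s}$, then $n^{\rm s}(K,\varepsilon)=O(K^{j/(j+1)})$.*

*Proof.* Use (3.2) with $q=q_j^{\rm s}$ and $\zeta=(\varepsilon-\varepsilon_j^{\rm s})/4$.

On a stationary perfect log, (3.1) gives $u\le1$, so $0\le Q\le1$. By Lemma 3.3 and Chebyshev's inequality, the alarm probability is at most $C\gamma$.

Now suppose $d(P)\ge\varepsilon$. Since $(1-1/u)_+\le\varepsilon_j^{\rm s}q(u)$ for all $u\ge0$, Lemma 3.2 gives

$$
Q\ge\frac{\varepsilon_j^{\rm s}+\zeta}{\varepsilon_j^{\rm s}}\ge1+4\zeta .
$$

Hence $Q-(1+2\zeta)\ge\zeta(1+Q)/2$, and the probability of no alarm is also at most $C\gamma$. Take $\gamma$ to be a small constant. ∎

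#### 3.4.2 Lower bound

In all our lower bounds, every recorded probability equals $1/M$ for an integer $M\le K$. We use two standard facts, proved in Appendix B.

**Lemma 3.5.** *Suppose $\mathbf P[a_k=a\mid a_1,\dots,a_{k-1}]\le1/M$ for all $k$ and $a$. Then the records $(a_k,1/M)$ have the law of a perfect log. If the actions are IID, this log can be taken stationary.*

**Lemma 3.6.** *Fix integers $b,l\ge1$ and reals $B,\kappa>0$. There is $c>0$ such that the following holds for all large $S$. Let $w^0,w^1$ be random vectors in $[0,B]^b$ whose moments of total degree at most $l$ agree, with $\mathbf E\|w^0\|_1\ge\kappa$. For either vector, draw $S$ independent copies, and use their coordinates as the weights of $Sb$ cells. Then sample $n=\lfloor cS^{l/(l+1)}\rfloor$ cells IID in proportion to these weights. The two resulting laws of the sample are within $1/4$ in total variation.*

We generate the weights as follows. Let $U$ take finitely many values in $[\eta,B]$, where $0<\eta<1$, and put $M=\lfloor\eta K\rfloor$. Give the actions independent weights $w_a$, each distributed as $w$, where

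$$
\mathbf P[w=u]=\frac MK\cdot\frac{\mathbf P[U=u]}u\quad(u>0)
$$

and the remaining probability is at zero. Then

$$
\mathbf E[w^{i+1}]=\frac MK\,\mathbf E[U^i]\quad(i\ge0),\qquad
\mathbf E[(w-1)_+]=\frac MK\,\mathbf E[(1-1/U)_+]. \tag{3.4}
$$

Let $W=\sum_aw_a$, and let $P_w$ give the record $(a,1/M)$ probability $w_a/W$. Its excess mass is $\sum_a(w_a/W-1/M)_+$, which is within $|1-W/M|$ of $M^{-1}\sum_a(w_a-1)_+$. Chebyshev's inequality therefore gives

$$
W/M\to1,\qquad d(P_w)\to\mathbf E[(1-1/U)_+]\qquad\text{in probability}. \tag{3.5}
$$

The event $W=0$ has vanishing probability, and we define the sample arbitrarily on it.

**Theorem 3.7.** *If $j\ge0$ and $\varepsilon<\varepsilon_j^{\rm s}$, then $n^{\rm s}(K,\varepsilon)=\Omega(K^{(j+1)/(j+2)})$.*

*Proof.* We first find $\eta>0$ and finitely supported variables $U_0\in[\eta,1-\eta]$ and $U_1\ge\eta$ whose first $j$ moments agree, with $\mathbf E[(1-1/U_1)_+]>\varepsilon$. For $j=0$, take $U_0=1/2$ and let $U_1$ be a large constant.

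For $j\ge1$, write $q=q_j^{\rm s}$ and let $u_*>1$ attain the maximum in (3.3). Put $t_i=\cos^2(i\pi/2j)$ for $0\le i\le j$. Then $q(t_i)$ is one for even $i$ and zero for odd $i$. For every polynomial $f$ of degree at most $j$, Lagrange interpolation gives

$$
f(u_*)=\sum_i\ell_if(t_i),\qquad \ell_i=\prod_{l\ne i}\frac{u_*-t_l}{t_i-t_l},
$$

and $\ell_i$ has sign $(-1)^i$. Thus the positive measures

$$
\sum_{i\text{ even}}\ell_i\delta_{t_i}\qquad\text{and}\qquad\delta_{u_*}+\sum_{i\text{ odd}}|\ell_i|\delta_{t_i}
$$

have the same moments of orders $0,\dots,j$. Taking $f=q$ shows that their common mass is $q(u_*)$.

Normalize both. The first is supported on $[0,1]$, and under the second, $(1-1/u)_+$ has mean $\varepsilon_j^{\rm s}$. Now apply the map $u\mapsto\eta+(1-2\eta)u$, which preserves equality of moments. For small $\eta$, this gives the required $U_0$ and $U_1$.

By (3.4), the corresponding weights have equal moments up to order $j+1$. By (3.5) and Lemma 3.5, the following holds with probability tending to one: $U_0$ yields a stationary perfect log, and $U_1$ yields excess mass above $\varepsilon$. A valid audit would therefore separate the two laws of the sample by at least $1/3-o(1)$. Lemma 3.6, with $b=1$, $S=K$, $l=j+1$ and $\kappa=\eta/2$, rules this out for $n\le cK^{(j+1)/(j+2)}$. ∎

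**Corollary 3.8.** *If $\varepsilon_j^{\rm s}<\varepsilon<\varepsilon_{j-1}^{\rm s}$, then $n^{\rm s}(K,\varepsilon)=\Theta(K^{j/(j+1)})$.*

## 4. Auditing under Nonstationary Exploration

### 4.1 Problem Definition

Define $n^{\rm ns}(K,\varepsilon)$ like $n^{\rm s}(K,\varepsilon)$, except that the alarm probability must be at most $1/3$ on *every* perfect log. The faults to be detected are the same, so $n^{\rm ns}\ge n^{\rm s}$.

Given the past, each block of a perfect log is again a perfect log. Hence, in either problem, a majority vote over $O(\ln(1/\delta))$ consecutive blocks reduces both error probabilities to $\delta$.

### 4.2 A Nonstationary Audit

An adaptive logger can decide whether to keep an action available after seeing how often it has been played. The means of the $\hat m_i$ then need not be the moments of any distribution, and the Chebyshev argument breaks down. One constraint survives: by (3.1), we still have $\mathbf E[\hat m_j]\le\mathbf E[\hat m_{j-1}]$.

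Accordingly, let $c_j=j^j/(j-1)^{j-1}$, with $c_1=1$, and set

$$
q_j^{\rm ns}(u)=1+c_ju^{j-1}(u-1),\qquad
\varepsilon_j^{\rm ns}=\max_{u\ge1}\frac{1-1/u}{q_j^{\rm ns}(u)},\qquad\varepsilon_0^{\rm ns}=1. \tag{4.1}
$$

The minimum of $q_j^{\rm ns}$ on $[0,\infty)$ is zero, attained at $(j-1)/j$. For $j=1,2$, this polynomial equals $q_j^{\rm s}$. Substituting $u=1+s$ gives

$$
1/\varepsilon_j^{\rm ns}=\min_{s>0}\{1+1/s+c_j(1+s)^j\}.
$$

So the thresholds decrease strictly, and $1/(j\varepsilon_j^{\rm ns})\to\min_{s>0}(1/s+e^{1+s})\approx6.48$.

With this polynomial, $\hat Q=1+c_j(\hat m_j-\hat m_{j-1})$. This is a form of policy evaluation. The target is a nonstationary policy that repeats actions already seen at least $j$ times, and every reward is set to one. The audit raises an alarm when a weighted, clipped IPS estimate credits this policy with significantly more reward than is possible.

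The following lemma is proved in Appendix C.

**Lemma 4.1.** *On every perfect log with $\gamma\le1$, we have $\mathbf E[(\hat m_j-\hat m_{j-1})_+^2]\le C\gamma$, where $C$ depends only on $j$ and $\zeta$.*

**Theorem 4.2.** *If $j\ge1$ and $\varepsilon>\varepsilon_j^{\rm ns}$, then $n^{\rm ns}(K,\varepsilon)=O(K^{j/(j+1)})$.*

*Proof.* Use (3.2) with $q=q_j^{\rm ns}$ and $\zeta=(\varepsilon-\varepsilon_j^{\rm ns})/4$. By Lemma 4.1 and Markov's inequality, a perfect log causes an alarm with probability at most $C\gamma$. The detection argument of Theorem 3.4 applies unchanged, because $(1-1/u)_+\le\varepsilon_j^{\rm ns}q(u)$ for all $u\ge0$ and $\varepsilon_j^{\rm ns}\le1/4$. ∎

### 4.3 Lower Bound

We now show that comparing two consecutive moments is optimal. The idea is to let a correct logger play the Bayesian forecast of a faulty logger's next action. This forecast is the ratio of moments familiar from Good (1953) and Robbins (1956). It can stay below $1/M$ even though some true action probabilities exceed $1/M$.

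**Theorem 4.3.** *If $j\ge0$ and $\varepsilon<\varepsilon_j^{\rm ns}$, then $n^{\rm ns}(K,\varepsilon)=\Omega(K^{(j+1)/(j+2)})$.*

*Proof.* For $j\le2$, this follows from Theorem 3.7. Assume $j\ge3$.

*The faulty log.* Let $u_*$ attain the maximum in (4.1). Let $U_*$ equal $u_*$ with probability $1/q_j^{\rm ns}(u_*)$, and $(j-1)/j$ otherwise. Then $\mathbf E[q_j^{\rm ns}(U_*)]=1$, so $\mathbf E[U_*^j]=\mathbf E[U_*^{j-1}]$. Also $\mathbf E[(1-1/U_*)_+]=\varepsilon_j^{\rm ns}$.

For small $\eta\in(0,1/3]$, the variable $U=(1-\eta)U_*$ lies in $[\eta,B]$ with $B=u_*$, and

$$
\mathbf E[U^j]=(1-\eta)\mathbf E[U^{j-1}],\qquad\mathbf E[(1-1/U)_+]>\varepsilon. \tag{4.2}
$$

Generate weights from $U$ as in Section 3.4.2. By (3.5), $d(P_w)>\varepsilon$ with probability tending to one.

Let each action $a$ fire according to an independent Poisson process of rate $w_a$, and list the firings in order as $(t_1,a_1),(t_2,a_2),\dots$. Given the weights, the records $(a_k,1/M)$ are IID from $P_w$.

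*The forecast.* After averaging over the weights, the first $k$ firings have density $\prod_a\mathbf E[w^{N_a(k)}e^{-t_kw}]$, where $N_a(k)$ counts the occurrences of $a$ among them. Hence, given the first $k-1$ firings and the time $t_k$, the law of $a_k$ is

$$
v_k(a)=\frac{\phi_{N_a(k-1)}(t_k)}{\sum_{a'}\phi_{N_{a'}(k-1)}(t_k)},\qquad
\phi_i(t)=\frac{\mathbf E[w^{i+1}e^{-tw}]}{\mathbf E[w^ie^{-tw}]}.
$$

By Cauchy–Schwarz, $\phi_i(t)$ is nondecreasing in $i$. It is nonincreasing in $t$, because its derivative is minus a variance. So (3.4) and (4.2) give

$$
\phi_i(t)\le\phi_j(0)=1-\eta\quad(i\le j),\qquad
\phi_i(t)\ge\phi_0(t)\ge\frac MKe^{-tB}\quad(i\ge0).
$$

Let $n=\lfloor cK^{(j+1)/(j+2)}\rfloor$ and $\lambda=2n/M$. For large $K$, we have $(1-\eta)e^{\lambda B}\le1$. Therefore

$$
v_k(a)\le1/M\quad\text{whenever }t_k\le\lambda\text{ and }N_a(k-1)\le j. \tag{4.3}
$$

*The perfect log.* Define actions $a_k'$ using fresh randomness. If $t_k>\lambda$, draw $a_k'$ uniformly. Otherwise, keep $a_k'=a_k$ with probability $\min\{1,1/(Mv_k(a_k))\}$. If $a_k$ is not kept, draw $a_k'$ in proportion to $(1/M-v_k(a))_+$.

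Since $K\ge M$,

$$
\sum_a(1/M-v_k(a))_+\ge\sum_a(v_k(a)-1/M)_+ .
$$

So, given the earlier firings, the earlier randomization and $t_k$, each value of $a_k'$ has probability at most $1/M$. The same then holds given only $a_1',\dots,a_{k-1}'$. By Lemma 3.5, the records $(a_k',1/M)$ have the law of a perfect log.

*Comparison.* By (4.3), the two logs agree for $n$ rounds unless $t_n>\lambda$ or some action fires at least $j+2$ times by time $\lambda$. The first event has probability $o(1)$, because the number of firings by time $\lambda$ is Poisson with mean $2nW/M$. The second has probability at most $K(\lambda B)^{j+2}=O(c^{j+2})$.

For small $c$, the logs thus agree with probability at least $3/4$. A valid audit would have to separate them by $1/3-o(1)$, which is impossible. ∎

**Corollary 4.4.** *If $\varepsilon_j^{\rm ns}<\varepsilon<\varepsilon_{j-1}^{\rm ns}$, then $n^{\rm ns}(K,\varepsilon)=\Theta(K^{j/(j+1)})$.*

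By Proposition 3.1, both corollaries remain true if faults are measured by total variation distance from perfect logging, provided the recorded probabilities are at most a fixed $p_{\max}\in(0,\varepsilon)$.

## 5. Auditing with Observed Contexts

Suppose each record also includes a visible part $\tilde x$ of the context, which takes one of $S$ values and has distribution $D$. To count faults that cancel across contexts, use the *contextual excess mass*

$$
\sum_{\tilde x}D(\tilde x)\,d\big(P(\cdot\mid\tilde x)\big).
$$

If $D$ is known, treat $(\tilde x,a)$ as an action with recorded probability $D(\tilde x)p$. The new records satisfy (3.1) under perfect logging, and their excess mass is the contextual excess mass. Our upper bounds use perfect logging only through (3.1), so Theorems 3.4 and 4.2 hold with $SK$ in place of $K$.

If $D$ is unknown, no polynomial saving in $S$ is possible, even for gross faults. A few frequent contexts with correct records can hide many rare contexts with wrong ones.

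**Theorem 5.1.** *For every $\varepsilon\in(0,1)$, there is a number of actions $K$ such that the following holds for every $\alpha<1$. If $D$ is unknown, distinguishing stationary perfect logs from IID logs of contextual excess mass at least $\varepsilon$ requires $\Omega(S^\alpha)$ records.*

*Proof.* Choose an integer $M$ with $1-1/M>\varepsilon$, let $K=M+1$, and always record $1/M$. Each visible context receives an independent weight vector $w\in[0,\infty)^K$, and context–action pairs are drawn in proportion to their weights. By Lemma 3.5, the log is perfect if every weight vector lies in the cone

$$
\mathcal C=\{w\ge0:\ \max_aw_a\le\|w\|_1/M\}.
$$

This cone has nonempty interior. Let $\beta$ be the uniform distribution on a closed ball inside it.

For $L,\tau>0$, define the measures

$$
\sigma_1=\frac L{\tau K}\sum_a\delta_{\tau e_a},\qquad \sigma_0=\frac L\tau\,\delta_{\tau\mathbf 1/K},
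$$

where the $e_a$ are the coordinate vectors. Their masses and first moments agree, and all their higher moments are $O(L\tau)$ as $\tau\to0$.

If weight vectors are drawn from the normalization of $\beta+\sigma_1$, the contextual excess mass converges in probability, as $S\to\infty$, to

$$
\frac{L(1-1/M)}{L+\int\|w\|_1\,d\beta}.
$$

Fix $L$ so that this exceeds $\varepsilon$.

Fix $l\ge1$ with $l/(l+1)\ge\alpha$. The monomials of degree at most $l$ have an invertible Gram matrix in $L^2(\beta)$. Hence there is a polynomial $g$ of degree at most $l$, with coefficients $O(\tau)$, such that $g\beta$ and $\sigma_1-\sigma_0$ have the same moments up to degree $l$.

For small $\tau$, the measure $(1+g)\beta+\sigma_0$ is positive and supported in $\mathcal C$. It has the same moments as $\beta+\sigma_1$ up to degree $l$, including total mass. Normalize both measures and apply Lemma 3.6 with $b=K$. ∎

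## 6. Conclusions

A log can expose faults in its own propensities before most actions have appeared in it. The number of records needed rises through the powers $K^{j/(j+1)}$ as the fault shrinks. The $j$th threshold is of order $j^{-2}$ under stationary exploration and of order $j^{-1}$ under nonstationary exploration.

These results have limits. We have not optimized the constants or determined the complexity exactly at the thresholds. The faults we detect are stationary. Finally, passing an audit does not certify that IPS or DR is unbiased, since errors that cancel over hidden contexts can have zero excess mass.

## Appendix A: Proofs of Proposition 3.1 and Lemmas 3.2–3.3

*Proof of Proposition 3.1.* Every $H$ is feasible by (3.1). So the common part of $P$ and $H$ is feasible, and it has mass $1-\mathrm{TV}(P,H)$. This gives the first inequality.

For the second, take a feasible $P'\le P$ and delete its least massive action $a_0$. If the remaining mass exceeds $1-p_{\max}$, scale it down to that value. The result $P''$ satisfies

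$$
1-|P''|\le\max\{1-|P'|+1/K,\ p_{\max}\}.
$$

For $a\ne a_0$, let $X_a$ have law $P''(a,dp)/p$ on $(0,p_{\max}]$, with its remaining probability at zero. Then $\sum_{a\ne a_0}\mathbf E[X_a]=|P''|\le1-p_{\max}$.

Couple these variables one at a time, ordering each oppositely to the sum of its predecessors. This is a standard device in the study of joint mixability (Wang and Wang, 2016). If a nondecreasing and a nonincreasing function each have oscillation at most $p_{\max}$, so does their sum. By induction, $\sum_{a\ne a_0}X_a$ lies in an interval of length $p_{\max}$, and hence is at most one.

Let $X_{a_0}$ be the remainder, use $x=(X_a)_a$ as the context, and set $\mu(a\mid x)=X_a$. The resulting record distribution $H$ dominates $P''$, so $\mathrm{TV}(P,H)\le1-|P''|$. ∎

For the next two proofs, write $P(a)$ for the probability of action $a$, and

$$
\varrho_a(t)=\int\frac{I(a'=a)}{\max\{p',t\}}\,dP(a',p').
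$$

This function is continuous, nonincreasing and tends to zero as $t\to\infty$. For $y=(a,p)$, we have $u(y)=\varrho_a(\theta(y))$.

*Proof of Lemma 3.2.* Fix $a$ with $P(a)>0$, and put

$$
t_a=\zeta(P(a)+1/K),\qquad s_a=\max\{1,\varrho_a(t_a)\}.
$$

Call a record of action $a$ *large* if $p>P(a)/\zeta$. Among the others, call it *small* if $p<t_a$ and *medium* otherwise.

Keep all the large records, a fraction $(1-\zeta)/s_a$ of the medium ones, and none of the small ones. The large records contribute at most $\zeta$ to the integral of $1/p$, and the kept medium records contribute at most $1-\zeta$. The result is therefore feasible.

Let $f_a$ be the total mass of the small and medium records. The small ones have mass at most $t_a\varrho_a(t_a)\le t_as_a$. So the deleted mass is at most

$$
f_a-\frac{1-\zeta}{s_a}(f_a-t_as_a)\le f_a(1-1/s_a)+\zeta P(a)+t_a .
$$

Every small or medium record has $\theta(y)\le t_a$, and hence $(1-1/u(y))_+\ge1-1/s_a$. Summing over $a$ and using $\sum_at_a\le2\zeta$ proves the lemma. ∎

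*Proof of Lemma 3.3.* The definition of $h$ gives

$$
h(y,y')\le K/\zeta,\qquad h(y,y')\le\zeta^{-2}h(y',y). \tag{A.1}
$$

We first bound $u$ pointwise. Let $y=(a,p)$ have $u(y)>0$, and choose $t\ge\theta(y)$ with $\varrho_a(t)=u(y)/2$. Only records with $p'<t$ contribute to $\varrho_a(\theta(y))-\varrho_a(t)$, so

$$
u(y)/2\le(K/\zeta)\,P[a'=a,\ p'<t].
$$

Each such record $y'$ has $\theta(y')\le t$, and hence $u(y')\ge u(y)/2$. It follows that $m_j\ge(\zeta/K)(u(y)/2)^{j+1}$. With $\bar m=\max\{1,m_j\}$, we obtain

$$
u(y)\le\bar u:=2(K\bar m/\zeta)^{1/(j+1)}. \tag{A.2}
$$

Fix $1\le i\le j$, and take two tuples $J,J'$ whose first $i+1$ entries have exactly $s$ rounds in common. If $s=0$, then $H_J^i$ and $H_{J'}^i$ are independent. Otherwise, condition on the records at $k_0,\dots,k_i$, and bound the conditional expectation of $H_{J'}^i$ as follows.

- If $k_0'$ is a common round, then $s-1$ factors are fixed, and each is at most $K/\zeta$. The other $i+1-s$ factors each integrate to at most $\bar u$.
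- If it is not, then $i-s$ factors each integrate to at most $\bar u$, given $y_{k_0'}$. Bound $s-1$ of the remaining factors by $K/\zeta$. By (A.1) and (A.2), the last one integrates over $y_{k_0'}$ to at most $\zeta^{-2}\bar u$.

Since $m_i\le\bar m$ and $\bar u\ge1$, both cases give

$$
\mathbf E[H_J^iH_{J'}^i]\le m_i\,\zeta^{-2}\,\bar u^{\,j+1-s}(K/\zeta)^{s-1}\le C\bar m^2K^{sj/(j+1)}.
$$

The fraction of pairs of tuples with at least $s$ common rounds is at most $Cn^{-s}$. Therefore

$$
\mathbf V[\hat m_i]\le C\bar m^2\sum_{s=1}^{j+1}\gamma^s\le C\bar m^2\gamma .
$$

Finally, $q$ has degree $j$ and is nonnegative on $[0,\infty)$, so $u^j\le C(1+q(u))$ there. Thus $\bar m\le C(1+Q)$, and the lemma follows. ∎

## Appendix B: Proofs of Lemmas 3.5 and 3.6

*Proof of Lemma 3.5.* The probability vectors with all entries at most $1/M$ form a polytope whose vertices are the uniform distributions on sets of size $M$. So the conditional law of $a_k$ is a mixture of such distributions. Let a hidden context, uniform on $[0,1]$, select the set according to this mixture, and let $\mu_k(\cdot\mid x_k)$ be uniform on the selected set. If the actions are IID, the same mixture serves in every round. ∎

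*Proof of Lemma 3.6.* Let each cell fire as a Poisson process with rate equal to its weight. The successive firings form the required IID sample. By Chebyshev's inequality, at least $n$ firings occur by time $\lambda=2n/(\kappa S)$, with probability $1-o(1)$. Given the counts at that time, the order of the firings is uniform, whatever the weights. It thus suffices to compare the counts.

For one copy of the weight vector, the count vector $N$ satisfies, in multi-index notation,

$$
\mathbf P[N=i]=\sum_{\alpha\ge i}\frac{(-1)^{|\alpha-i|}}{i!\,(\alpha-i)!}\,\lambda^{|\alpha|}\,\mathbf E[w^\alpha].
$$

The terms with $|\alpha|\le l$ agree for $w^0$ and $w^1$. The two laws of $N$ therefore have $\ell_1$ distance at most

$$
\sum_{|\alpha|>l}\frac{(2\lambda B)^{|\alpha|}}{\alpha!}=\sum_{s>l}\frac{(2b\lambda B)^s}{s!}\le C\lambda^{l+1}.
$$

Summing over the $S$ independent copies, the total variation distance between the samples is at most $Cc^{l+1}+o(1)$. Choose $c$ small. ∎

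## Appendix C: Proof of Lemma 4.1

Let $G_k=\sum_{J:k_j=k}H_J^j$. By (3.1), we have $\mathbf E_k[G_k]\le\sum_{J:k_j=k}H_J^{j-1}$. Hence

$$
\binom n{j+1}(\hat m_j-\hat m_{j-1})\le\sum_k\big(G_k-\mathbf E_k[G_k]\big).
$$

The right side is a sum of martingale differences. Its second moment is at most

$$
\sum_k\mathbf E[G_k^2]=\sum_{J,J':\,k_j=k_j'}\mathbf E[H_J^jH_{J'}^j].
$$

Fix such a pair with $s\ge1$ common rounds, and assume $k_0\le k_0'$. The product vanishes unless all rounds in $J\cup J'$ have the same action. We claim that

$$
H_J^jH_{J'}^j\le\zeta^{-2}(K/\zeta)^{s-1}\prod_{k\in(J\cup J')\setminus\{k_0\}}\frac{I(a_k=a_{k_0})}{p_k}. \tag{C.1}
$$

The left side has $2j$ factors, and the product on the right runs over $2j+1-s$ rounds. We assign a distinct factor to each of these rounds.

- If $k_0'\in J$, each such round $k$ is the second argument of some factor, and that factor is at most $1/p_k$.
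- If $k_0'\notin J$, this holds for every such round except $k_0'$. To that round, assign the factor $h(y_{k_0'},y_{k_j})\le\zeta^{-2}/p_{k_0'}$. Round $k_j$ keeps its factor from $J$.

The $s-1$ unassigned factors are each at most $K/\zeta$. This proves (C.1).

Applying (3.1) from the last round backward shows that the product in (C.1) has expectation at most one. The fraction of pairs with $s$ common rounds is at most $Cn^{-s}$. Since $s-1\le sj/(j+1)$ for $s\le j+1$,

$$
\mathbf E[(\hat m_j-\hat m_{j-1})_+^2]\le C\sum_{s=1}^{j+1}\frac{K^{s-1}}{n^s}\le C\sum_{s=1}^{j+1}\gamma^s\le C\gamma. \qquad∎
$$
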